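\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\NP}{\mathsf{NP}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\decision}[3]{\begin{center}
\begin{tabular}{p{0.15\linewidth}p{0.75\linewidth}}
\multicolumn{2}{l}{#1}\\
\textsc{Instance:} & #2\\
\textsc{Question:} & #3
\end{tabular}\end{center}}

\title{Short proofs for \(p\)-median location interdiction on trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interdictor deletes edges of a network, within a budget, so as to make the best subsequent placement of \(p\) facilities as expensive as possible. Leiß, Heller, Schäfer, Streicher and Ruzika proved two theorems about this problem on trees. Its decision version is \(\NP\)-complete. For unit lengths, unit interdiction costs, budget one and \(p=2\), it is optimal to cut off a leaf nearest to the set of medians.

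We give short proofs of both. The first is a single reduction from the ordinary knapsack problem. It uses only the edge lengths and interdiction costs, so it also applies to paths and to stars. The second consists of two matching estimates, which also give the optimal value.
\end{abstract}

\section{Introduction}\label{sec:intro}

A basic task in location planning is to choose \(p\) vertices of a network so that the total distance from all vertices to their nearest chosen vertex is smallest. This \(p\)-median problem is \(\NP\)-hard in general \cite{KH}. On trees it can be solved in polynomial time \cite{KH,Tamir}, and for \(p=1\) in linear time \cite{Goldman}.

Interdiction models measure how much an adversary with limited means can damage the optimum of such a problem; see \cite{SS} for a survey. In location planning, the adversary may remove existing facilities \cite{CSM}, separate customers from existing facilities \cite{FR}, or delete edges before any facility is placed. We are concerned with the last variant. Its hardness on general graphs is studied by Bazgan, Toubaline and Vanderpooten \cite{BTV} and by Fröhlich \cite{Froehlich}, who proves \(\Sigma_2^p\)-completeness.

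Trees are treated by Leiß, Heller, Schäfer, Streicher and Ruzika \cite{LHSSR}, whose article contains two theorems. Theorem~3.2 there states that the problem is \(\NP\)-complete on trees. Its proof reduces equal partition to a knapsack problem with bounded profit ratio, encodes the latter in a special tree, and finds the optimal facilities by an exchange argument. Theorem~5.1 there gives an optimal strategy for unit lengths, unit costs, budget one and \(p=2\). Its proof minimizes an auxiliary quantity by nested case distinctions, follows the movement of the median when a leaf is removed, and then compares leaf edges and inner edges separately. These are the only proofs of the two theorems that we know. The thesis \cite{Leiss} also deals with median interdiction, but we have not been able to compare with its text.

\paragraph{Our contribution}
We reprove both theorems in full, without relying on any statement from \cite{LHSSR}.

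For hardness, we let almost every vertex be a facility. The few remaining vertices then pay exactly for the shortest surviving edges. No auxiliary problem, special tree or exchange argument is needed. The lengths and costs we assign are, up to a shift of the lengths, those used by Weninger and Fukasawa \cite{WF} for the interdiction of uniform matroids. An earlier knapsack reduction of this kind is due to Zenklusen \cite{Zenklusen}. What we add is the observation that the \(p\)-median objective realizes this construction on every sufficiently large tree.

For the optimal strategy, we determine the optimal value exactly. The lower bound comes from the triangle inequality. The upper bound uses the saving estimate of \cite[inequality~(4)]{LHSSR}, which we derive again. We apply it from a median that depends on the deleted edge, so that one computation covers all edges.

\paragraph{Outline}
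Section~\ref{sec:prelim} fixes the notation. The two theorems are proved in Sections~\ref{sec:complexity} and~\ref{sec:tree}, which are independent of each other. Section~\ref{sec:conclusion} discusses the limits of the arguments.

\section{Preliminaries and problem formulation}\label{sec:prelim}

Consider an undirected graph \(G=(V,E)\) on \(n\) vertices with nonnegative integer edge lengths \(\ell(e)\). We write \(d(u,v)\) for the shortest path distance, which is infinite between different components. For \(\emptyset\ne X\subseteq V\), put
\[
d(v,X)=\min_{x\in X}d(v,x),\qquad f(X)=\sum_{v\in V}d(v,X),
\]
and let \(\OPT(p,G)\) be the minimum of \(f(X)\) over all \(X\) with \(|X|=p\). We abbreviate \(f(\{x\})\) to \(f(x)\). A \emph{median} is a vertex \(x\) minimizing \(f(x)\), and a \emph{leaf} is a vertex of degree one.

Each edge also has a nonnegative integer interdiction cost \(b(e)\). Given a budget \(B\), an \emph{interdiction strategy} is a set \(R\subseteq E\) with \(\sum_{e\in R}b(e)\le B\). The interdictor deletes \(R\), and then the locator chooses \(X\) in \(G-R\). A strategy is \emph{optimal} if it maximizes \(\OPT(p,G-R)\).

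\decision{\(p\)-median location interdiction problem (decision version)}
{A graph \(G\) with lengths \(\ell\) and costs \(b\), and integers \(B,K\ge0\) and \(1\le p\le n\). All numbers are given in binary.}
{Is \(\OPT(p,G-R)\ge K\) for some interdiction strategy \(R\)?}

\section{Complexity results}\label{sec:complexity}

We use two classical facts. First, for a tree \(T\) the value \(\OPT(p,T)\) can be computed in polynomial time, with \(p\) part of the input \cite{KH,Tamir}. Second, the following problem is \(\NP\)-complete \cite{GJ}.

\decision{Knapsack problem}
{Positive integers \(w_1,\dots,w_q\), \(a_1,\dots,a_q\), \(W\) and \(A\).}
{Is there a set \(I\subseteq\{1,\dots,q\}\) with \(\sum_{i\in I}w_i\le W\) and \(\sum_{i\in I}a_i\ge A\)?}

\begin{theorem}\label{thm:hard}
The decision version of the \(p\)-median location interdiction problem is \(\NP\)-complete on trees. This remains true on paths and on stars.
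\end{theorem}

\begin{proof}
To check a strategy \(R\), give its edges length \(K\) instead of deleting them. This does not affect which sets \(X\) satisfy \(f(X)<K\), and it leaves a \(p\)-median problem on a tree. Hence the problem is in \(\NP\).

Given a knapsack instance, take any tree \(T\) on \(4q\) vertices, for example a path or a star. Being bipartite, \(T\) has \(2q\) pairwise nonadjacent vertices \(u_1,\dots,u_q,v_1,\dots,v_q\). Choose an edge \(e_i\) at each \(u_i\). These edges are distinct, and none is incident with any \(v_j\). With \(L=1+\max_i a_i\), put
\[
\ell(e_i)=L-a_i,\qquad b(e_i)=w_i,
\]
and give all other edges length \(L\) and cost \(W+1\). Let \(B=W\) and \(p=3q\), so that exactly \(q\) vertices receive no facility.

The interdiction strategies are precisely the sets \(R_I=\{e_i:i\in I\}\) with \(\sum_{i\in I}w_i\le W\). We claim that
\begin{equation}\label{eq:knap}
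\OPT(p,T-R_I)=qL-\sum_{i\notin I}a_i .
\end{equation}

For ``\(\le\)'', place facilities everywhere except at the \(u_i\) with \(i\notin I\) and the \(v_i\) with \(i\in I\). All neighbors of these \(q\) vertices are facilities. So each omitted \(u_i\) reaches a facility along \(e_i\), of length \(L-a_i\), and each omitted \(v_i\) reaches one along an edge of length \(L\).

For ``\(\ge\)'', let \(X\) be optimal in \(T-R_I\). Assign to each of the \(q\) vertices outside \(X\) the first edge of a shortest path from it to \(X\). No edge is assigned to both of its ends, because the distance to \(X\) strictly decreases along such a path. Thus \(f(X)\) is at least the total length of \(q\) distinct edges of \(T-R_I\), which is at least \(qL-\sum_{i\notin I}a_i\).

Now let \(K=qL-\sum_{i=1}^q a_i+A\). By \eqref{eq:knap}, we have \(\OPT(p,T-R_I)\ge K\) if and only if \(\sum_{i\in I}a_i\ge A\). So the two instances are equivalent, and the construction takes polynomial time.
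\end{proof}

\section{Interdicting a tree}\label{sec:tree}

Throughout this section, \(T\) is a tree on \(n\ge2\) vertices with \(\ell\equiv1\), \(b\equiv1\), \(B=1\) and \(p=2\). The symbols \(d\) and \(f\) always refer to \(T\) before interdiction. Let \(C\) be the set of medians of \(T\), and let \(z=\OPT(1,T)\). We need one standard fact, whose first part goes back to Jordan \cite{Jordan} and Zelinka \cite{Zelinka}.

\begin{lemma}\label{lem:median}
The set \(C\) consists of one vertex or of two adjacent vertices, and \(f(x)\ge z+d(x,C)\) for every vertex \(x\).
\end{lemma}

\begin{proof}
Let \(x_0,\dots,x_k\) be a path with \(x_0\in C\). If \(n_i\) vertices lie on the \(x_i\)-side of the edge \(x_{i-1}x_i\), then
\begin{equation}\label{eq:step}
f(x_i)-f(x_{i-1})=n-2n_i .
\end{equation}
The first of these differences is nonnegative. Since \(n_1>n_2>\dots>n_k\), all later ones are at least \(1\). So any two medians are adjacent, and \(|C|\le2\) because \(T\) has no triangle. If \(x_0\) is a median nearest to \(x_k=x\notin C\), then \(x_1\notin C\), so the first difference is at least \(1\) as well. Summing gives the inequality.
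\end{proof}

\begin{theorem}\label{thm:leaf}
Let \(T\) be a tree on at least two vertices with \(\ell\equiv1\), \(b\equiv1\), \(B=1\) and \(p=2\). Let \(t\) be any leaf at minimum distance from the set \(C\) of medians. Then deleting the edge \(e^*\) at \(t\) is an optimal interdiction strategy. Its value is
\[
\OPT(2,T-e^*)=z-\rho,\qquad\text{where }\rho=d(t,C)+|C|-1 .
\]
\end{theorem}

\begin{proof}
In \(T-e^*\), the locator must choose the isolated vertex \(t\) and one further vertex \(x\), and pays \(f(x)-d(x,t)\). By Lemma~\ref{lem:median}, \(C\) has diameter \(|C|-1\), so the triangle inequality gives \(d(x,t)\le d(x,C)+\rho\). Together with \(f(x)\ge z+d(x,C)\), this shows
\[
\OPT(2,T-e^*)\ge z-\rho .
\]

Now let \(e\) be any edge. As \(C\) is a vertex or an edge of the tree, some path \(x_0,\dots,x_j\) begins with the vertices of \(C\) and has \(e=x_{j-1}x_j\) as its last edge. (If \(e\) joins two medians, this path is \(e\) itself.) Extend it to a path \(x_0,\dots,x_k\) ending in a leaf, where \(k\ge j\ge1\). By the choice of \(t\),
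\[
k=d(x_k,C)+|C|-1\ge\rho .
\]
In \(T-e\), let the locator choose \(x_0\) and \(x_j\). A vertex \(v\) in the component of \(x_0\) pays \(d(v,x_0)\). A vertex \(v\) in the component of \(x_j\) pays \(d(v,x_0)-j\), and this component contains \(x_j,\dots,x_k\). Since \(f(x_0)=z\) and \(j(k-j+1)=k+(j-1)(k-j)\ge k\), we obtain
\[
\OPT(2,T-e)\le z-j(k-j+1)\le z-k\le z-\rho .
\]
So \(e^*\) has value \(z-\rho\), and no edge does better. Neither does the empty strategy, since deleting an edge shortens no distance.
\end{proof}

\begin{remark}
The strategy and its value can be found in time \(\mathcal O(n)\); the bound stated in \cite{LHSSR} is \(\mathcal O(n^2)\). Root \(T\) anywhere, and compute all subtree sizes and the value of \(f\) at the root. Equation~\eqref{eq:step}, which holds for every edge, then gives all values of \(f\), and hence \(z\) and \(C\). One breadth-first search from \(C\) finds \(t\).
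\end{remark}

\begin{remark}
There may be further optimal strategies. On the path with four vertices we have \(z=4\) and \(\rho=2\), and each of the three edges attains the value \(2\).
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Each of the two theorems of \cite{LHSSR} follows from an exact formula for the locator's optimum. Formula~\eqref{eq:knap} shows that, with arbitrary lengths and interdiction costs, hardness does not depend on the shape of the tree. The formula in Theorem~\ref{thm:leaf} gives the optimal value for unit lengths, unit costs, budget one and \(p=2\).

Like the reduction in \cite{LHSSR}, ours relies on large numbers. It says nothing about strong \(\NP\)-hardness, or about unit interdiction costs with an arbitrary budget.

\end{document}
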